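\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ALG}{\textnormal{DSGT$m$--TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Err}{\mathrm{Err}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Momentum Range for Decentralized Gradient Tracking over Time-Varying Directed Networks}
\author{Claude}
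\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much heavy-ball momentum the gradient tracking algorithm \ALG\ of Nguyen, Wang, Nguyen, Nedi\'c and Poor tolerates over time-varying directed graphs. Suppose that agent $i$ always gives weight at least $d_i$ to its own model. Then small stepsizes yield convergence on every admissible network if and only if each momentum parameter satisfies $\beta_i\le(1-\sqrt{1-d_i})^2$. Each agent can check this condition alone. It involves neither the stepsizes, the condition number $\kappa$, nor the size of the network. Throughout this range, with uncoordinated and time-varying parameters, we prove linear convergence up to a steady-state error proportional to the stepsize, and exact convergence at rate $\mathcal O(1/k)$ for diminishing stepsizes. With exact gradients, the iteration complexity improves from order $\kappa^2$ to order $\kappa$. If a single agent exceeds its threshold, the algorithm can diverge for all small stepsizes, even with identical costs and on a network where the momentum dynamics reach consensus.
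\end{abstract}

\section{Introduction}
In decentralized learning, a group of agents fits one model to data that never leave the devices holding them. No server coordinates the work, and the available links may be one-way and may change at every round. An agent in such a system knows little about the rest of the network. Tuning rules are therefore most useful when they depend only on local information.

Nguyen, Wang, Nguyen, Nedi\'c and Poor~\cite{source} designed \ALG\ for this setting. It combines stochastic gradient tracking with heavy-ball momentum~\cite{polyak}, and each agent selects its own stepsize and momentum parameter. Their Theorem~1 gives linear convergence to a neighborhood of the optimum when the largest stepsize $\bar\alpha$ and the largest momentum parameter $\bar\beta$ are small. The permitted momentum is proportional to $\bar\alpha$ and depends on global constants, and the authors observe that their bounds are conservative and hard to evaluate. We find the exact range of momentum for the same algorithm, and we prove a stronger convergence guarantee on all of it.

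\subsection{Literature Review}
The $AB$/Push-Pull method~\cite{xinkhan,pushpull} mixes models with row-stochastic weights and gradients with column-stochastic weights. Its linear convergence on time-varying graphs is shown in~\cite{tvab,nedicab}. Heavy-ball momentum is added in~\cite{abm} for static graphs and in~\cite{accab,source} for time-varying ones. These analyses treat momentum as a perturbation that must be small relative to global constants. The methods of~\cite{pushasgd,fan} instead apply momentum to the gradient estimate.

For stochastic gradients without momentum, finer results are available. Linear speedup holds for Push-Pull on static digraphs~\cite{liang} and for gradient tracking with time-varying doubly stochastic weights~\cite{alghunaim}. Wang, He, Alghunaim and Yuan~\cite{limits} find the sharp leading noise term of Push-Pull on periodic digraphs with a common constant stepsize, and show that linear speedup can fail there. These three works do not treat heavy-ball momentum.

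Our convergence proof builds on several existing ideas. In second-order consensus, a change of variables produces stochastic matrices when the damping is large enough. This gives sufficient conditions for agreement under switching~\cite{linjia,linrengao}, and Lemma~\ref{lem:lift} is a transformation of that kind. The correction for tracker noise in Lemma~\ref{lem:avg} is the Poisson-equation device used in~\cite{limits}, here without periodicity. Time-varying norms that turn mixing over a window into one-step contraction are used in~\cite{alghunaim}. Gradient tracking is analyzed under the Polyak--{\L}ojasiewicz (PL) inequality in~\cite{xinkhankar}. To our knowledge, no necessary and sufficient momentum condition was known for Push-Pull on time-varying digraphs.

\subsection{Outline and Summary of Contributions}
Table~\ref{tab} compares our guarantee with that of~\cite{source}. There, $a$ is a lower bound on the positive row-stochastic weights and $\mathsf D$ is the largest graph diameter. The numerical bounds in the middle column are derived in Appendix~\ref{app:compare}.

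\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 1]{source} & This paper\\ \hline
Momentum & requires $\bar\beta<a^2/(67\kappa\mathsf D)$ and $\bar\beta=\mathcal O(\bar\alpha)$ & $\beta_i\le(1-\sqrt{1-d_i})^2$, exact\\ \hline
Steady-state error bound as $\bar\alpha\to0$ & at least $96n^2(n-1)\sigma^2/\mu^2$ & $\mathcal O(\bar\alpha\sigma^2/\mu)$\\ \hline
Iteration bound, exact gradients & at best order $\kappa^2\log(1/\epsilon)$ & $\mathcal O(\kappa\log(1/\epsilon))$\\ \hline
Stepsizes and momenta & constant & may vary in time\\ \hline
Strong connectivity & at every step & over windows\\ \hline
Global cost & strongly convex & PL (strongly convex in row 2)\\ \hline
\end{tabular}
\caption{Guarantees for \ALG. Orders of magnitude refer to a fixed network.}
\label{tab}
\end{table}

\subsubsection{\textbf{A local momentum rule}}
Theorem~\ref{thm:main} applies whenever the momentum of agent $i$ is at most
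\[
\beta^\star(d_i)=\big(1-\sqrt{1-d_i}\big)^2 .
\]
One can always take $d_i=a$, and $\beta^\star(a)\ge a^2/4$. Hence, on every instance covered by~\cite{source}, the permitted momentum grows by a factor of more than $16\kappa\mathsf D$.

\subsubsection{\textbf{Stronger convergence}}
The same theorem gives an error bound that vanishes with the stepsize, a complexity linear in $\kappa$, and exact convergence for uncoordinated diminishing stepsizes.

\subsubsection{\textbf{Necessity}}
For every $n\ge2$, no agent's threshold can be raised (Theorem~\ref{thm:ascent}). The obstruction is specific to optimization: consensus remains stable, but momentum turns descent into ascent. Moreover, for $a\le1/3$, the best bound on $\bar\beta$ in terms of $a$ under the assumptions of~\cite{source} is exactly $\beta^\star(a)$, whatever stepsizes are used (Theorem~\ref{thm:weights}).

Sections~\ref{sec:prob} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:conv} proves convergence, Section~\ref{sec:sharp} proves necessity, and Section~\ref{sec:conc} concludes. The auxiliary results are proved in the Appendix.

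\subsection{Notational Conventions}
Points of $\re^p$ and gradients are written as rows, and a bold letter stacks such rows into a matrix. Weight vectors are columns. Inequalities between matrices are entrywise. For a matrix $\bu$ with rows $u^i$, and a matrix $\bv$ with $n$ rows $v^i$, let
\[
\osc(\bu)=\max_{i,j}\|u^i-u^j\|,\qquad |\bv|=\frac1n\sum_{i=1}^n\|v^i\|,
\]
where $\|\cdot\|$ is the Euclidean norm. Row-stochastic matrices do not increase $\osc$, and column-stochastic matrices do not increase $|\cdot|$. For a sequence of matrices we write $P_{t:k}=P_{t-1}\cdots P_k$ and $P_{k:k}=I$. Finally, $[n]=\{1,\dots,n\}$.

\section{Problem Formulation}\label{sec:prob}
A network of $n\ge2$ agents seeks to solve
\[
\min_{x\in\re^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
At iteration $k$, agent $i$ holds a model $x_k^i$ and observes $g_k^i=\nabla f_i(x_k^i)+e_k^i$. Let $\F_k$ be generated by the observations made before iteration $k$.

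\subsection{Assumptions}
\begin{assumption}\label{as:L}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:PL}
The value $f^*=\inf f$ is finite, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.
\end{assumption}
\begin{assumption}\label{as:noise}
Given $\F_k$, the errors $e_k^1,\dots,e_k^n$ are independent, have mean zero, and satisfy $\E[\|e_k^i\|^2|\F_k]\le\sigma^2$.
\end{assumption}
We set $\kappa=L/\mu$. Assumption~\ref{as:PL} holds when $f$ is $\mu$-strongly convex, which is the case treated in~\cite{source}.

\subsection{Communication Networks}
An edge $(j,i)$ of the directed graph $\mathbb G_k$ on $[n]$ means that $i$ hears from $j$ at iteration $k$.
\begin{assumption}\label{as:graph}
Each $\mathbb G_k$ contains all self-loops. For some $C\ge1$, the union of any $C$ consecutive graphs is strongly connected.
\end{assumption}
\begin{assumption}\label{as:w}
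The matrices $A_k$ are row-stochastic and the matrices $B_k$ are column-stochastic. There are $a,b>0$ such that $[A_k]_{ij}\ge a$ and $[B_k]_{ij}\ge b$ when $(j,i)$ is an edge of $\mathbb G_k$, and both entries vanish otherwise. The numbers $d_i\in(0,1)$ satisfy $[A_k]_{ii}\ge d_i$ for all $k$.
\end{assumption}
The last sentence imposes no restriction, since $d_i=a$ is always allowed. The network model of~\cite{source} is the case $C=1$.

\section{The \ALG\ Algorithm}\label{sec:alg}
From arbitrary $x_{-1}^i,x_0^i$ and from $y_0^i=g_0^i$, the algorithm of~\cite{source} computes
\begin{subequations}\label{eq:alg}
\begin{align}
x_{k+1}^i&=\sum_{j=1}^n[A_k]_{ij}x_k^j-\alpha_k^iy_k^i+\beta_k^i(x_k^i-x_{k-1}^i),\label{eq:x}\\
y_{k+1}^i&=\sum_{j=1}^n[B_k]_{ij}y_k^j+g_{k+1}^i-g_k^i.\label{eq:y}
\end{align}
\end{subequations}
We allow the parameters $\alpha_k^i,\beta_k^i\ge0$ to depend on $k$, and write $\alpha_i,\beta_i$ when they do not. The weights, the parameters and the initial models are deterministic. The momentum condition is
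\begin{equation}\label{eq:beta}
0\le\beta_k^i\le\beta^\star(d_i)=r_i^2\quad\text{for all $i$ and $k$},\qquad\text{where } r_i=1-\sqrt{1-d_i}.
\end{equation}
The stepsizes enter our bounds only through
\[
\delta_k=n\max_{i\in[n]}\frac{\alpha_k^i}{1-r_i}.
\]

\subsection{Compact Form}
In the variables $(\bx_k,\bx_{k-1})$, the update~\eqref{eq:x} has a negative coefficient. For the analysis we replace $x_{k-1}^i$ by the extrapolated point $z_k^i=(x_k^i-r_ix_{k-1}^i)/(1-r_i)$. Put $\theta_k^i=\beta_k^i(1-r_i)/r_i$ and $\bar r=\max_ir_i$. Let $R$, $\Theta_k$ and $D_k$ be the diagonal matrices with entries $r_i$, $\theta_k^i$ and $\alpha_k^i$, and define
\[
\bu_k=\begin{bmatrix}\bx_k\\ \bz_k\end{bmatrix},\quad
P_k=\begin{bmatrix}A_k-\Theta_k&\Theta_k\\ (I-R)^{-1}(A_k-\Theta_k-R)&(I-R)^{-1}\Theta_k\end{bmatrix},\quad
J=\begin{bmatrix}I\\ (I-R)^{-1}\end{bmatrix}.
\]
\begin{lemma}\label{lem:lift}
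Let Assumption~\ref{as:w} and condition~\eqref{eq:beta} hold. Then
\begin{equation}\label{eq:u}
\bu_{k+1}=P_k\bu_k-JD_k\by_k .
\end{equation}
The matrix $P_k$ is row-stochastic, $A_k-\Theta_k\ge A_k/2$, and the first $n$ entries of each row of $P_k$ sum to at least $1-\bar r$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lift}.\end{proof}
Momentum has thus become part of the mixing matrix, and it will not appear as an error term.

\subsection{Gradient Tracking}
We next separate the noise stored in $\by_k$ from the signal. Let $\nabla_k$ stack the gradients $\nabla f_i(x_k^i)$, and let $h_k=\frac1n\one^\top\nabla_k$. Starting from $\pi_0=\one/n$ and $\bo_0=0$, set
\[
\pi_{k+1}=B_k\pi_k,\qquad \bo_{k+1}=B_k\bo_k+(B_k-I)\be_k .
\]
Define $\Delta_k$ by the decomposition
\begin{equation}\label{eq:split}
\by_k=n\pi_kh_k+\Delta_k+\bo_k+\be_k .
\end{equation}
Substitution into~\eqref{eq:y} gives
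\begin{equation}\label{eq:Delta}
\Delta_0=(I-\pi_0\one^\top)\nabla_0,\qquad
\Delta_{k+1}=B_k\Delta_k+(I-\pi_{k+1}\one^\top)(\nabla_{k+1}-\nabla_k).
\end{equation}
By induction, $\one^\top\Delta_k=\one^\top\bo_k=0$, the matrices $\bu_k,\Delta_k,\bo_k$ are $\F_k$-measurable, and all iterates have finite second moments.

\section{Convergence Analysis}\label{sec:conv}
Assumptions~\ref{as:L}--\ref{as:w} and condition~\eqref{eq:beta} are in force throughout this section. We first record the mixing properties of $P_k$ and $B_k$. We then bound a network error and an optimality gap, and combine the two bounds.

\subsection{Preliminaries}
\begin{lemma}\label{lem:mix}
Let $N=(n-1)C$ and $\underline w=(1-\bar r)(a/2)^N$.

(a) With $T=(N+1)\lceil 1/(n\min\{\underline w,b^N\})\rceil$, for all $k$, all $\bu$, and all $\bv$ with $\one^\top\bv=0$,
\begin{equation}\label{eq:T}
\osc(P_{k+T:k}\bu)\le\tfrac12\osc(\bu),\qquad |B_{k+T:k}\bv|\le\tfrac12|\bv| .
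\end{equation}

(b) As $t\to\infty$, $P_{t:k}\to\one w_k^\top$, where $w_k$ is stochastic and $w_{k+1}^\top P_k=w_k^\top$.

(c) Let $q_k=D_kJ^\top w_{k+1}$ and $\gamma_k=nq_k^\top\pi_k$. With $\eta=(1-\bar r)\underline wb^N/n$, for all $k$ and all $\bv$,
\begin{equation}\label{eq:eta}
\eta\delta_k\le\gamma_k\le\delta_k,\qquad \|q_k^\top\bv\|\le\delta_k|\bv| .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mix}.\end{proof}

These values of $T$ and $\eta$ do not depend on the costs, the stepsizes or the momenta. Below, they may be replaced by any integer $T\ge1$ and any $\eta\in(0,1]$ for which~\eqref{eq:T} and~\eqref{eq:eta} hold. For the rest of the section we require
\begin{equation}\label{eq:step}
0<\delta_{k+1}\le\delta_k\le\frac{\eta}{1088\,LT^2}\qquad\text{for all }k\ge0 .
\end{equation}
This condition does not restrict the ratios between stepsizes, and all but one of them may be zero.

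Let $\rho=1-1/(2T)$. For arbitrary $\bu$, and for $\bv$ with $\one^\top\bv=0$, define the seminorms
\[
\mathsf N_k(\bu)=\sup_{t\ge k}\rho^{k-t}\osc(P_{t:k}\bu),\qquad
\mathsf M_k(\bv)=\sup_{t\ge k}\rho^{k-t}|B_{t:k}\bv| .
\]
Since $\rho^T\ge1/2$, we have $2^{-\lfloor j/T\rfloor}\le2\rho^j$ for all $j\ge0$. Hence~\eqref{eq:T} and the definitions give
\begin{equation}\label{eq:norms}
\begin{aligned}
\osc(\bu)&\le\mathsf N_k(\bu)\le2\osc(\bu),&\qquad \mathsf N_{k+1}(P_k\bu)&\le\rho\,\mathsf N_k(\bu),\\
|\bv|&\le\mathsf M_k(\bv)\le2|\bv|,& \mathsf M_{k+1}(B_k\bv)&\le\rho\,\mathsf M_k(\bv).
\end{aligned}
\end{equation}

The stored noise $\bo_k$ does not shrink with the stepsize. We therefore subtract its entire future effect from the weighted average of the models:
\[
c_k=\sum_{t\ge k}q_t^\top B_{t:k}\bo_k,\qquad \hat x_k=w_k^\top\bu_k-c_k .
\]
Both vectors are $\F_k$-measurable.
\begin{lemma}\label{lem:avg}
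There are deterministic vectors $m_k\in\re^n$ such that
\begin{equation}\label{eq:xhat}
\hat x_{k+1}=\hat x_k-\gamma_kh_k-q_k^\top\Delta_k-m_k^\top\be_k .
\end{equation}
Moreover,
\[
\E\|m_k^\top\be_k\|^2\le\frac{25T^2\delta_k^2\sigma^2}{n},\qquad
\E\|c_k\|^2\le22T^3\delta_k^2\sigma^2,\qquad
\E|\bo_k+\be_k|^2\le\tfrac{19}3T\sigma^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:avg}.\end{proof}

\subsection{Main Results}
We measure the consensus error by $X_k=\mathsf N_k(\bu_k)$ and the tracking error by $Y_k=\mathsf M_k(\Delta_k)$. Let
\[
Z_k=Y_k+16TLX_k,\qquad F_k=\E f(\hat x_k)-f^*,\qquad G_k=\E\|\nabla f(\hat x_k)\|^2 .
\]
The point $w_k^\top\bu_k$ is a convex combination of the rows of $\bu_k$, so
\begin{equation}\label{eq:close}
\|x_k^i-\hat x_k\|\le X_k+\|c_k\|,\qquad \|h_k-\nabla f(\hat x_k)\|\le L(X_k+\|c_k\|).
\end{equation}
The first proposition controls the network error $Z_k$.
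\begin{proposition}\label{prop:Z}
For all $k\ge0$,
\[
\E Z_{k+1}^2\le\Big(1-\frac1{8T}\Big)\E Z_k^2+\frac{(272T^2L\delta_k)^2}{4T}\,(G_k+7T\sigma^2).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:Z}.\end{proof}
The second proposition controls the optimality gap.
\begin{proposition}\label{prop:F}
For all $k\ge0$,
\[
F_{k+1}\le F_k-\frac{\eta\delta_k}2G_k+\frac{\delta_k}\eta\E Z_k^2+7T^2L\delta_k^2\sigma^2 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:F}.\end{proof}

\subsection{Composite Relation}
Define $V_k=F_k+\E Z_k^2/(68LT)$ and $S=2000\,T^3L\sigma^2$.
\begin{proposition}\label{prop:V}
For all $k\ge0$,
\begin{equation}\label{eq:V}
V_{k+1}\le\Big(1-\frac{\mu\eta\delta_k}2\Big)V_k+S\delta_k^2 .
\end{equation}
\end{proposition}
\begin{proof}
Divide the inequality of Proposition~\ref{prop:Z} by $68LT$ and add that of Proposition~\ref{prop:F}. This gives
\[
V_{k+1}\le F_k-\Big(\frac{\eta\delta_k}2-272T^2L\delta_k^2\Big)G_k
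+\Big(1-\frac1{8T}+\frac{68LT\delta_k}\eta\Big)\frac{\E Z_k^2}{68LT}+1911\,T^3L\delta_k^2\sigma^2 .
\]
By~\eqref{eq:step}, the first bracket is at least $\eta\delta_k/4$. The second is at most $1-1/(16T)\le1-\mu\eta\delta_k/2$. Finally, $G_k\ge2\mu F_k$ by Assumption~\ref{as:PL}.
\end{proof}

\subsection{Convergence Theorem}
We state the result for the agents' own models, using
\[
\Err_k=\max_{i\in[n]}\E[f(x_k^i)-f^*]+L\,\E[\osc^2(\bx_k)].
\]
The initial value $V_0$ is easy to bound: $\hat x_0$ lies in the convex hull of the rows of $\bu_0$, and $Z_0\le2|\Delta_0|+32TL\osc(\bu_0)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:L}--\ref{as:w} hold. Suppose that $0\le\beta_k^i\le(1-\sqrt{1-d_i})^2$ for all $i$ and $k$, and that the stepsizes satisfy~\eqref{eq:step}.

(a) If $\delta_k=\delta$ for all $k$, then
\[
\Err_k\le2\Big(1-\frac{\mu\eta\delta}2\Big)^kV_0+\frac{10^4\kappa T^3}{\eta}\,\delta\sigma^2 .
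\]
In particular, if $\sigma=0$ and $\delta$ is the largest value allowed by~\eqref{eq:step}, then $\Err_k\le\epsilon$ for all $k\ge2176\,\kappa T^2\eta^{-2}\log(2V_0/\epsilon)$.

(b) If $\delta_k=\delta$ for all $k$ and $f$ is $\mu$-strongly convex with minimizer $x^*$, then for every $i$,
\[
\limsup_{k\to\infty}\E\|x_k^i-x^*\|^2\le\frac{50T^2}{n\eta}\,\frac{\delta\sigma^2}\mu+\mathcal O(\delta^2\sigma^2),
\]
where the implied constant depends only on $L,\mu,T,\eta$.

(c) If $\delta_k\to0$ and $\sum_k\delta_k=\infty$, then $\Err_k\to0$. If $k\delta_k$ tends to a finite limit larger than $2/(\mu\eta)$, then $\Err_k=\mathcal O(1/k)$.
\end{theorem}

\begin{proof}
Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Together with Young's inequality, this yields
\[
f(x_k^i)-f^*\le2(f(\hat x_k)-f^*)+L\|x_k^i-\hat x_k\|^2 .
\]
Using~\eqref{eq:close}, the bound $\osc(\bx_k)\le X_k\le Z_k/(16TL)$ and Lemma~\ref{lem:avg}, we obtain
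\begin{equation}\label{eq:err}
\Err_k\le2F_k+3L\,\E X_k^2+2L\,\E\|c_k\|^2\le2V_k+S\delta_k^2 .
\end{equation}

(a) Iterating~\eqref{eq:V} gives $V_k\le(1-\mu\eta\delta/2)^kV_0+2S\delta/(\mu\eta)$. Insert this into~\eqref{eq:err} and use $\delta\le1/(\mu\eta)$. The noise terms add up to at most $5S\delta/(\mu\eta)$, as claimed.

(b) We have $G_k\le2LV_k$, so $\limsup G_k=\mathcal O(\delta\sigma^2)$. Proposition~\ref{prop:Z} then gives $\limsup\E Z_k^2=\mathcal O(\delta^2\sigma^2)$. By~\eqref{eq:eta}, \eqref{eq:xhat} and~\eqref{eq:close},
\begin{equation}\label{eq:inexact}
\hat x_{k+1}=\hat x_k-\gamma_k\nabla f(\hat x_k)-\varepsilon_k-m_k^\top\be_k,\qquad
\|\varepsilon_k\|\le\delta_k(Z_k+L\|c_k\|),
\end{equation}
where $\varepsilon_k=\gamma_k(h_k-\nabla f(\hat x_k))+q_k^\top\Delta_k$ is $\F_k$-measurable. A gradient step of size $\gamma_k\le1/L$ contracts the distance to $x^*$ by the factor $1-\mu\gamma_k$. The last term of~\eqref{eq:inexact} has conditional mean zero. The inequality $((1-t)u+v)^2\le(1-t)u^2+v^2/t$ with $t=\mu\gamma_k\ge\mu\eta\delta$ therefore gives
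\[
\E\|\hat x_{k+1}-x^*\|^2\le(1-\mu\eta\delta)\E\|\hat x_k-x^*\|^2+\frac{2\delta}{\mu\eta}\E\big[Z_k^2+L^2\|c_k\|^2\big]+\frac{25T^2\delta^2\sigma^2}n .
\]
Thus $\limsup\E\|\hat x_k-x^*\|^2\le25T^2\delta\sigma^2/(n\mu\eta)+\mathcal O(\delta^2\sigma^2)$. By~\eqref{eq:close}, $\limsup\E\|x_k^i-\hat x_k\|^2=\mathcal O(\delta^2\sigma^2)$. The claim follows from $\|x_k^i-x^*\|^2\le2\|\hat x_k-x^*\|^2+2\|x_k^i-\hat x_k\|^2$.

(c) Fix $\epsilon>0$. For large $k$ we have $S\delta_k\le\epsilon\mu\eta/2$, so~\eqref{eq:V} gives $V_{k+1}-\epsilon\le(1-\mu\eta\delta_k/2)(V_k-\epsilon)$. Since $\sum_k\delta_k=\infty$, it follows that $\limsup V_k\le\epsilon$. Hence $V_k\to0$.

Under the last hypothesis, multiplying~\eqref{eq:V} by $k+1$ shows that there are $K_1,K_2>0$ with
\[
(k+1)V_{k+1}\le(1-K_1/k)\,kV_k+K_2/k
\]
for all $k\ge k_0$, where $k_0\ge K_1$. By induction, $kV_k\le\max\{k_0V_{k_0},K_2/K_1\}$ for $k\ge k_0$. Both conclusions pass to $\Err_k$ through~\eqref{eq:err}.
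\end{proof}

\begin{remark}
An agent may use any momentum $\beta_i<1$, provided it gives the other agents a total weight of at most $(1-\sqrt{\beta_i})^2$. It chooses its row of $A_k$ itself, so this takes no coordination.
\end{remark}

\begin{remark}
The order $\bar\alpha\sigma^2/\mu$ in part (b) cannot be improved. Take $A_k=B_k=\frac1n\one\one^\top$, $f_i(x)=\mu x^2/2$, zero momentum, a common stepsize $\alpha$, and noise of variance $\sigma^2$. The mean of the models then has limiting variance $\alpha\sigma^2/(n\mu(2-\alpha\mu))$.
\end{remark}

\begin{remark}
The stepsize bound~\eqref{eq:step} is of order $1/L$, while that of~\cite{source} is at most of order $1/(\kappa L)$. The two bounds use different network constants, both exponential in $n$ in the worst case. We do not claim that ours is larger when $\kappa$ is small. Our $\eta$ also differs from the constant of that name in~\cite{source}, which bounds $\phi_{k+1}^\top\pi_k$ from below in their notation. The inequality $\phi_{k+1}^\top D_k\pi_k\ge\bar\alpha\eta$, used there to prove Proposition~1, can fail for unequal stepsizes. No result of~\cite{source} is used in our proofs.
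\end{remark}

\section{Sharpness of the Momentum Range}\label{sec:sharp}
In this section $p=1$, gradients are exact, and the momenta are constant. We say that agent $i$ \emph{follows} agent $j$ at step $k$ if $[A_k]_{ii}=d_i$ and $[A_k]_{ij}=1-d_i$. It is \emph{idle} if $[A_k]_{ii}=1$. In the absence of gradient steps, the displacement of a follower from a motionless target obeys
\begin{equation}\label{eq:scalar}
\zeta_{k+1}=(d+\beta)\zeta_k-\beta\zeta_{k-1}.
\end{equation}
Above the threshold, the follower overshoots.

\begin{lemma}\label{lem:over}
Let $d\in(0,1)$ and $\beta\in[0,1)$. All solutions of~\eqref{eq:scalar} tend to zero geometrically. If $\beta>\beta^\star(d)$, the solution with $\zeta_{-1}=\zeta_0=1$ satisfies $\zeta_{t_0}=-\vartheta$ for some $t_0\ge1$ and $\vartheta>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:over}.\end{proof}

\subsection{One Agent Above Its Threshold}
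If an agent is heard at the moment of overshoot, its earlier position enters the eventual consensus with a negative weight. Its descent steps then move the whole network uphill.

\begin{theorem}\label{thm:ascent}
Let $n\ge2$, $d_i\in(0,1)$ and $\beta_i\in[0,1)$, with $\beta_1>\beta^\star(d_1)$. Let $\alpha^\circ\in\re^n$ be nonnegative with $\alpha_1^\circ>0$, for example $\alpha^\circ=\one$. Take $f_i(x)=x^2/2$ for all $i$. There are periodic weights satisfying Assumptions~\ref{as:graph} and~\ref{as:w} with $C=1$ for which the following hold.

(a) With zero stepsizes, \eqref{eq:x} reaches consensus geometrically from every initial point.

(b) With $\alpha_i=s\alpha_i^\circ$ and $\bx_{-1}=\bx_0=\one$, every $x_k^i$ tends to $+\infty$ geometrically, for all sufficiently small $s>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a schedule with a negative consensus weight.} Take $t_0$ and $\vartheta$ from Lemma~\ref{lem:over} for $(d_1,\beta_1)$, and let $M$ be a large integer. One period has four phases, in which agents that are not mentioned are idle:
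\begin{enumerate}
\item agent $1$ follows agent $2$ for $t_0$ steps;
\item agent $2$ follows agent $1$ for one step;
\item all agents other than $2$ follow agent $2$ for $M$ steps;
\item all agents are idle for $M^2$ steps.
\end{enumerate}
With zero stepsizes, a step of phase $j$ acts on the state $(\bx_k,\bx_{k-1})\in\re^{2n}$ by a matrix $H_j$ with $H_j\one=\one$. One period acts by $\Pi=H_4^{M^2}H_3^MH_2H_1^{t_0}$.

An idle agent preserves $(x_k^i-\beta_ix_{k-1}^i)/(1-\beta_i)$ and converges geometrically to this value. If phase~3 is continued indefinitely, all agents converge to the limit of agent $2$, by Lemma~\ref{lem:over}. The powers of $H_3$ and $H_4$ are therefore bounded, and as $M\to\infty$,
\[
\Pi\to\one\ell_\infty^\top\qquad\text{for some $\ell_\infty$ with }\ell_\infty^\top\one=1 .
\]
Let $\iota=(1,0,\dots,0)^\top\in\re^n$. From the state $(\iota,\iota)$, phase~1 brings agent $1$ to $-\vartheta$. Phase~2 then moves agent $2$ from $0$ to $-(1-d_2)\vartheta$. Hence
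\[
\ell_\infty^\top(\iota,\iota)=-\frac{(1-d_2)\vartheta}{1-\beta_2}<0 .
\]
Since $\Pi\one=\one$, for large $M$ the eigenvalue $1$ of $\Pi$ is simple and all other eigenvalues have modulus less than $1/2$. The left eigenvector $\ell$ normalized by $\ell^\top\one=1$ tends to $\ell_\infty$.

\emph{Step 2: the response to a constant input.} Let $\pi$ be a stochastic vector. Run one period from the zero state, adding $\Diag(\alpha^\circ)\pi$ to $\bx_{k+1}$ at every step, and call the final state $\upsilon$. For $\pi=\iota$, the inputs of the first three phases contribute $\mathcal O(M)$. Since $H_4^j(\iota,0)\to(\iota,\iota)/(1-\beta_1)$ geometrically,
\[
\upsilon=\frac{\alpha_1^\circ M^2}{1-\beta_1}(\iota,\iota)+\mathcal O(M).
\]
Fix $M$ so large that the spectral properties of Step~1 hold and $\ell^\top\upsilon<0$.

\emph{Step 3: strong connectivity.} Let $\bar A$ be a positive row-stochastic matrix with diagonal entries $d_i$. Replace each $A_k$ by $(1-\epsilon)A_k+\epsilon\bar A$. Set $\pi=(1-\epsilon)\iota+\epsilon\one/n$ and $B_k=\pi\one^\top$. These weights satisfy Assumptions~\ref{as:graph} and~\ref{as:w} on the complete graph. Redefine $\Pi,\ell,\upsilon$ accordingly. They depend continuously on $\epsilon$ near $0$, and $\Pi\one=\one$ still holds. We can thus fix $\epsilon>0$ for which the spectral properties and the inequality $\ell^\top\upsilon<0$ persist. This proves (a).

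\emph{Step 4: small stepsizes.} For our costs, $\one^\top\by_k=\one^\top\bx_k$. Hence
\[
\by_k=\pi\one^\top\bx_{k-1}+\bx_k-\bx_{k-1}\qquad\text{for }k\ge1 .
\]
From the second period on, one period therefore acts on the state by a matrix $\Pi(s)$ that is polynomial in $s$, with $\Pi(0)=\Pi$. At the state $\one$ the formula gives $\by_k=n\pi$, so the product rule yields $\Pi'(0)\one=-n\upsilon$. The simple eigenvalue $1$ moves to the real eigenvalue
\[
\lambda(s)=1-sn\,\ell^\top\upsilon+\mathcal O(s^2),
\]
which exceeds $1$ for small $s>0$. Its right and left eigenvectors are $\one+\mathcal O(s)$ and $\ell+\mathcal O(s)$, and the other eigenvalues stay inside the unit disk.

The state after the first period is $\one+\mathcal O(s)$. After $j$ further periods it equals $\lambda(s)^j(\one+\mathcal O(s))$ plus a term that tends to zero. The boundedly many steps within a period map $\one+\mathcal O(s)$ to $\one+\mathcal O(s)$. This proves (b).
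\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:ascent} together give the exact range.

\begin{corollary}\label{cor:iff}
Fix $n\ge2$, $d_i\in(0,1)$ and $\beta_i\in[0,1)$. The following are equivalent.

(i) For every problem and network satisfying Assumptions~\ref{as:L}--\ref{as:w} with $\sigma=0$, all sufficiently small positive constant stepsizes give $\Err_k\to0$ from every initial point.

(ii) $\beta_i\le(1-\sqrt{1-d_i})^2$ for every $i\in[n]$.

The equivalence persists if (i) is restricted to $C=1$, identical strongly convex costs and a common stepsize.
\end{corollary}

The corollary concerns all admissible networks at once. A particular network may tolerate more momentum.

\subsection{Weights Bounded Away from Zero}
The preceding construction uses some very small weights. With more agents these can be avoided, and the divergence can be made independent of the stepsizes.

\begin{theorem}\label{thm:weights}
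Let $0<a\le1/3$ and $\beta^\star(a)<\beta<1$. For some $n$ there exist
\begin{itemize}
\item a periodic sequence of strongly connected graphs, with row-stochastic weights whose positive entries are all at least $a$;
\item convex quadratic costs with strongly convex average;
\item momenta $\beta_i\in\{0,\beta\}$ and an initial point,
\end{itemize}
such that the iterates of~\eqref{eq:alg} are unbounded for every choice of $B_k$ and of the stepsizes $\alpha_k^i$.
\end{theorem}

\begin{proof}
\emph{Step 1: the network.} There is one \emph{anchor} and two copies of a module. A module consists of \emph{storage} agents $0,\dots,m$, an \emph{amplifier} and a \emph{relay}. The amplifiers have momentum $\beta$ and self-weight $a$. Every other agent has zero momentum and gives equal weights to itself and its in-neighbors, which are as follows:
\begin{itemize}
\item storage agent $0$ hears storage agent $1$;
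\item storage agent $j\in\{1,\dots,m\}$ hears agents $0$ and $j+1$, where $m+1$ denotes the anchor;
\item the relay hears agent $0$ and the amplifier, and the anchor hears both relays.
\end{itemize}
Take $t_0$ and $\vartheta$ from Lemma~\ref{lem:over} with $d=a$. A period has $t_0+1+M$ steps. The amplifier follows agent $0$ during the first $t_0$ steps, and follows the anchor afterwards. In step number $t_0+1$ only, agent $0$ also hears the amplifier.

All positive weights are at least $a$. Each graph is strongly connected. Indeed, each module contains the cycle anchor $\to m\to\dots\to0\to$ relay $\to$ anchor, and the amplifier has an edge from this cycle and an edge to it.

Give the anchor the cost $x^2/2$ and all other agents the cost $0$. Start the anchor at $0$ and the two modules at opposite states. By induction, the modules remain opposite, the anchor remains at $0$, and $\by_k=0$ for all $k$. The matrices $B_k$ and the stepsizes thus have no effect, and it suffices to study one module.

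\emph{Step 2: the storage leaks slowly.} Except in step $t_0+1$, the storage values are multiplied by a fixed irreducible substochastic matrix $W$. Let $W\nu=\lambda\nu$ be its Perron pair, with $\nu_0=1$ and $\lambda\le1$. The eigenvalue equations give $\nu_1=2\lambda-1$ and $\nu_{j+1}=(3\lambda-1)\nu_j-1\le2\nu_j-1$. Hence $0<\nu_j\le1$ for all $j$.

For the test vector with entries $\nu'_j=1-2^{j-m-1}\ge1/2$, we have
\[
[W\nu']_0=\nu'_0-2^{-m-2},\qquad [W\nu']_j=\nu'_j-\tfrac13\,2^{-m-1}\quad(1\le j\le m).
\]
Thus $W\nu'\ge(1-2^{-m-1})\nu'$, which implies $\lambda\ge1-2^{-m-1}$.

The rescaled values $\tilde x^j=x^j/\nu_j$ are multiplied by $\lambda\widehat W$, where $\widehat W_{jl}=W_{jl}\nu_l/(\lambda\nu_j)$. The matrix $\widehat W$ is row-stochastic and $\widehat W_{j0}\ge1/3$ for all $j$. It therefore contracts $\osc$ by the factor $2/3$, whatever the value of $m$.

\emph{Step 3: each period gains a fixed factor.} For $\epsilon,c>0$, let $\mathcal K(c)$ be the set of states in which $c\le\tilde x^j\le(1+\epsilon)c$ for all $j$, and the last two values of the amplifier have modulus at most $\epsilon c$. We choose $\epsilon$ first, then $M$, and finally $m$ so large that $\lambda^{t_0+1+M}\ge1-\epsilon$. The constants implied below depend only on $a$ and $\beta$.

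Start a period in $\mathcal K(1)$. During the first $t_0$ steps, all $\tilde x^j$ stay in $[1-\epsilon,1+\epsilon]$. By linearity and Lemma~\ref{lem:over}, the amplifier reaches $1+\vartheta+\mathcal O(\epsilon)$. Since $\nu_1\ge1-2\epsilon$, step $t_0+1$ gives $\tilde x^0=1+\vartheta/3+\mathcal O(\epsilon)$. It leaves the other $\tilde x^j$ in $[1-\epsilon,1+\epsilon]$. Because $\widehat W_{j0}\ge1/3$, from the next step until the end of the period we have
\[
\min_j\tilde x^j\ge1+\vartheta/9-\mathcal O(\epsilon).
\]
Choose $\epsilon$ so that the right side is at least $1+\vartheta/10$.

During the last $M$ steps, the oscillation of $\tilde x$ and the state of the amplifier decay geometrically from size $\mathcal O(1)$, at rates independent of $m$. Choose $M$ so that both end at most $\epsilon$. The period then ends in $\mathcal K(c')$ with $c'=\min_j\tilde x^j\ge1+\vartheta/10$.

Initialize the storage at $\nu$ and the amplifier and relay at $0$, with $\bx_{-1}=\bx_0$. By homogeneity, $x^0\ge(1+\vartheta/10)^l$ after $l$ periods.
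\end{proof}

\section{Conclusions}\label{sec:conc}
The momentum that \ALG\ tolerates on all time-varying directed networks is determined, agent by agent, by the self-weights. Up to the threshold $(1-\sqrt{1-d_i})^2$, the algorithm converges with complexity linear in $\kappa$ and with a steady-state error proportional to the stepsize. Beyond it, one agent can reverse the direction of descent. We have not optimized the network constants in the stepsize bound, and we do not claim that momentum accelerates the worst-case rate. The best momentum bound for prescribed $n$, $a$ and $C$ remains open.

\begin{thebibliography}{99}
\bibitem{source} D. T. A. Nguyen, S. Wang, D. T. Nguyen, A. Nedi\'c, and H. V. Poor, ``Decentralized federated learning with gradient tracking over time-varying directed networks,'' arXiv:2409.17189, 2024.
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, no. 5, 1964.
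\bibitem{xinkhan} R. Xin and U. A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol. 2, no. 3, 2018.
\bibitem{pushpull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 1, 2021.
\bibitem{tvab} F. Saadatniaki, R. Xin, and U. A. Khan, ``Optimization over time-varying directed graphs with row and column-stochastic matrices,'' arXiv:1810.07393, 2018.
\bibitem{nedicab} A. Nedi\'c, D. T. A. Nguyen, and D. T. Nguyen, ``AB/Push-Pull method for distributed optimization in time-varying directed networks,'' arXiv:2209.06974, 2022.
\bibitem{abm} R. Xin and U. A. Khan, ``Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking,'' arXiv:1808.02942, 2018.
\bibitem{accab} D. T. A. Nguyen, D. T. Nguyen, and A. Nedi\'c, ``Accelerated AB/Push-Pull methods for distributed optimization over time-varying directed networks,'' \emph{IEEE Trans. Control Netw. Syst.}, 2024.
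\bibitem{pushasgd} Y. Chen, A. Hashemi, and H. Vikalo, ``Accelerated distributed stochastic non-convex optimization over time-varying directed networks,'' arXiv:2410.08508, 2024.
\bibitem{fan} W. Fan, Y. Liao, Q. Xu, B. Guo, and S. Dian, ``Stochastic momentum tracking Push-Pull for decentralized optimization over directed graphs,'' arXiv:2604.08219, 2026.
\bibitem{liang} L. Liang, G. Luo, and K. Yuan, ``On the linear speedup of the Push-Pull method for decentralized optimization over digraphs,'' arXiv:2506.18075, 2025.
\bibitem{alghunaim} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{limits} F. Wang, Y. He, S. Alghunaim, and K. Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.
\bibitem{linjia} P. Lin and Y. Jia, ``Consensus of second-order discrete-time multi-agent systems with nonuniform time-delays and dynamically changing topologies,'' \emph{Automatica}, vol. 45, no. 9, pp. 2154--2158, 2009.
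\bibitem{linrengao} P. Lin, W. Ren, and H. Gao, ``Distributed velocity-constrained consensus of discrete-time multi-agent systems with nonconvex constraints, switching topologies, and delays,'' arXiv:2003.01849.
\bibitem{xinkhankar} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' arXiv:2008.04195, 2020.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
We have $z_k^i-x_k^i=r_i(x_k^i-x_{k-1}^i)/(1-r_i)$, so the momentum term equals $\theta_k^i(z_k^i-x_k^i)$. This gives the upper block of~\eqref{eq:u}. The lower block follows from $\bz_{k+1}=(I-R)^{-1}(\bx_{k+1}-R\bx_k)$. The rows of $P_k$ sum to one because $A_k\one=\one$.

By~\eqref{eq:beta}, $0\le\theta_k^i\le r_i(1-r_i)$. Since $d_i=r_i(2-r_i)$, we obtain
\[
\theta_k^i+r_i\le d_i\le[A_k]_{ii},\qquad 2\theta_k^i\le d_i\le[A_k]_{ii}.
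\]
These inequalities show that $P_k\ge0$ and $A_k-\Theta_k\ge A_k/2$. The last $n$ entries of a row sum to $\theta_k^i$ or to $\theta_k^i/(1-r_i)$, and both are at most $r_i$. \qed

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
Fix an agent $j$ and a time $k$, and consider the set of agents reached from $j$ along $\mathbb G_k,\mathbb G_{k+1},\dots$. The self-loops keep this set from shrinking. By Assumption~\ref{as:graph}, it gains an element every $C$ steps until it equals $[n]$. Hence every entry of $B_{k+N:k}$ is at least $b^N$. By Lemma~\ref{lem:lift}, every entry of the upper left block of $P_{k+N:k}$ is likewise at least $(a/2)^N$. Multiplying on the left by $P_{k+N}$ shows that all entries in the first $n$ columns of $P_{k+N+1:k}$ are at least $\underline w$.

(a) We can write
\[
P_{k+N+1:k}=\underline w\,\one_{2n}[\one_n^\top\ \ 0]+(1-n\underline w)P',\qquad
B_{k+N:k}=b^N\one\one^\top+(1-nb^N)B',
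\]
with $P'$ row-stochastic and $B'$ column-stochastic. The first product contracts $\osc$ by the factor $1-n\underline w$. The second contracts $|\bv|$ by the factor $1-nb^N$ when $\one^\top\bv=0$. Now use $(1-t)^{\lceil1/t\rceil}\le1/2$ for $t\in(0,1]$.

(b) The convex hulls of the rows of $P_{t:k}$ are nested in $t$, and their diameters tend to zero by (a). The rows thus converge to a common stochastic vector $w_k^\top$, which satisfies $[w_k]_i\ge\underline w$ for $i\le n$. Letting $t\to\infty$ in $P_{t:k}=P_{t:k+1}P_k$ gives the recursion.

(c) We have
\[
[q_k]_i=\alpha_k^i\Big([w_{k+1}]_i+\frac{[w_{k+1}]_{n+i}}{1-r_i}\Big)\in\Big[\alpha_k^i\underline w,\ \frac{\delta_k}n\Big].
\]
This gives both upper bounds. Next, $[\pi_k]_i\ge b^N/n$ for all $i$ and $k$. For $k\le N$ this follows from the self-loops, and for $k\ge N$ from $\pi_k=B_{k:k-N}\pi_{k-N}$. Keeping in $\gamma_k$ only the term of an agent with $n\alpha_k^i=(1-r_i)\delta_k$ gives the lower bound. \qed

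\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
For $\one^\top\bv=0$, let $\mathcal C_k(\bv)=\sum_{t\ge k}q_t^\top B_{t:k}\bv$. By~\eqref{eq:T}, \eqref{eq:eta} and the monotonicity of $\delta_k$, the series converges and
\begin{equation}\label{eq:C}
\|\mathcal C_k(\bv)\|\le\delta_k|\bv|\sum_{j\ge0}2^{-\lfloor j/T\rfloor}=2T\delta_k|\bv| .
\end{equation}
Also $\mathcal C_k(\bv)=q_k^\top\bv+\mathcal C_{k+1}(B_k\bv)$. Since $c_k=\mathcal C_k(\bo_k)$, it follows that
\[
c_{k+1}=c_k-q_k^\top\bo_k+\mathcal C_{k+1}((B_k-I)\be_k).
\]
By~\eqref{eq:u}, $w_{k+1}^\top\bu_{k+1}=w_k^\top\bu_k-q_k^\top\by_k$. Subtracting and using~\eqref{eq:split} gives~\eqref{eq:xhat}, where $m_k$ is defined by
\[
m_k^\top\bv=q_k^\top\bv+\mathcal C_{k+1}((B_k-I)\bv)\qquad\text{for all }\bv .
\]
By~\eqref{eq:C}, $\|m_k^\top\bv\|\le(1+4T)\delta_k|\bv|$. Each entry of $m_k$ therefore has modulus at most $5T\delta_k/n$. The first moment bound now follows from Assumption~\ref{as:noise}.

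Next, $\bo_k=\sum_{t<k}B_{k:t+1}(B_t-I)\be_t$. Each column of $B_t-I$ sums to zero and has $\ell_1$-norm at most $2$. Each column of $B_{k:t+1}(B_t-I)$ thus has Euclidean norm at most $2\cdot2^{-\lfloor(k-t-1)/T\rfloor}$. The errors $e_t^i$ are uncorrelated across $t$ and $i$, and $|\bv|^2\le\|\bv\|_F^2/n$. Hence
\[
\E|\bo_k|^2\le\tfrac1n\E\|\bo_k\|_F^2\le4\sigma^2\sum_{j\ge0}4^{-\lfloor j/T\rfloor}=\tfrac{16}3T\sigma^2,\qquad
\E|\bo_k+\be_k|^2\le\tfrac{16}3T\sigma^2+\sigma^2 .
\]
Together with~\eqref{eq:C}, these give the two remaining bounds. \qed

\section{Proof of Proposition~\ref{prop:Z}}\label{app:Z}
Each row of $JD_k\by_k$ is some $y_k^i$ multiplied by a number in $[0,\delta_k/n]$. Hence $\osc(JD_k\by_k)\le\delta_k|\by_k|$, and~\eqref{eq:u} and~\eqref{eq:norms} give
\[
X_{k+1}\le\rho X_k+2\delta_k|\by_k| .
\]
Row $i$ of $P_k\bu_k$ is a convex combination of the rows of $\bu_k$, so $\|x_{k+1}^i-x_k^i\|\le X_k+(\delta_k/n)\|y_k^i\|$. As $n\ge2$, this yields $|\nabla_{k+1}-\nabla_k|\le L(X_k+\delta_k|\by_k|/2)$. The matrix $I-\pi_{k+1}\one^\top$ at most doubles $|\cdot|$. By~\eqref{eq:Delta} and~\eqref{eq:norms},
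\[
Y_{k+1}\le\rho Y_k+4LX_k+2L\delta_k|\by_k| .
\]
Combining the two recursions, we obtain
\[
Z_{k+1}\le\Big(1-\frac1{4T}\Big)Z_k+34TL\delta_k|\by_k| .
\]
Let $U_k=L\|c_k\|+|\bo_k+\be_k|$. By~\eqref{eq:split} and~\eqref{eq:close}, $|\by_k|\le\|\nabla f(\hat x_k)\|+Z_k+U_k$. Condition~\eqref{eq:step} gives $34TL\delta_k\le1/(8T)$, so
\[
Z_{k+1}\le\Big(1-\frac1{8T}\Big)Z_k+\frac1{8T}\cdot272T^2L\delta_k\big(\|\nabla f(\hat x_k)\|+U_k\big).
\]
By Lemma~\ref{lem:avg}, Minkowski's inequality and~\eqref{eq:step},
\[
\E U_k^2\le\Big(\sqrt{22}/1088+\sqrt{19/3}\Big)^2T\sigma^2\le7T\sigma^2 .
\]
Square the recursion for $Z_k$ using convexity of $t\mapsto t^2$, apply $(u+v)^2\le2u^2+2v^2$, and take expectations. \qed

\section{Proof of Proposition~\ref{prop:F}}\label{app:F}
We use the representation~\eqref{eq:inexact}, which relies only on~\eqref{eq:eta}, \eqref{eq:xhat} and~\eqref{eq:close}. Write $g=\nabla f(\hat x_k)$. The function $f$ is $L$-smooth, $L\le1/\gamma_k$, and $\E[m_k^\top\be_k|\F_k]=0$. Therefore
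\begin{align*}
\E[f(\hat x_{k+1})|\F_k]
&\le f(\hat x_k)-\langle g,\gamma_kg+\varepsilon_k\rangle+\frac{\|\gamma_kg+\varepsilon_k\|^2}{2\gamma_k}+\frac L2\E[\|m_k^\top\be_k\|^2|\F_k]\\
&=f(\hat x_k)-\frac{\gamma_k}2\|g\|^2+\frac{\|\varepsilon_k\|^2}{2\gamma_k}+\frac L2\E[\|m_k^\top\be_k\|^2|\F_k].
\end{align*}
Since $\gamma_k\ge\eta\delta_k$, we have $\|\varepsilon_k\|^2/(2\gamma_k)\le(\delta_k/\eta)(Z_k^2+L^2\|c_k\|^2)$. Take expectations. By Lemma~\ref{lem:avg}, \eqref{eq:step} and $n\ge2$, the noise terms sum to at most
\[
\frac{22T^3L^2\delta_k^3\sigma^2}\eta+\frac{25T^2L\delta_k^2\sigma^2}{2n}\le7T^2L\delta_k^2\sigma^2 ,
\]
which completes the proof. \qed

\section{Proof of Lemma~\ref{lem:over}}\label{app:over}
The roots of $t^2-(d+\beta)t+\beta$ lie in the open unit disk, because $\beta<1$ and $0<d+\beta<1+\beta$. If $\beta>\beta^\star(d)$, then $(1-\sqrt\beta)^2<1-d$, that is, $d+\beta<2\sqrt\beta$. The roots are then $\sqrt\beta\,e^{\pm\mathrm i\varphi}$ with $0<\varphi<\pi/2$. Hence $\zeta_k=K\beta^{k/2}\cos(k\varphi+\varphi_0)$ for some $K>0$ and $\varphi_0$. Steps of length $\varphi$ cannot skip an interval of length $\pi$ on which the cosine is negative. \qed

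\section{The Bounds in Table~\ref{tab}}\label{app:compare}
In this appendix only, the symbols $c,\tau,\eta,\varphi,\psi,\nu,\varsigma,\phi_k,M,\mathbf b,m_j,b_j$ have the meanings given to them in~\cite{source}. Their definitions imply
\[
n\eta\le n\phi_1^\top\pi_0=1,\qquad \varphi^2\ge n,\qquad \psi\ge n(n-1),\qquad 1-c^2\le na^2/\mathsf D .
\]

\emph{Momentum.} Theorem~1 of~\cite{source} requires
\[
\bar\alpha<\frac{1-c^2}{2\varphi\varsigma\sqrt{2(1+c^2)}},\qquad
\bar\beta<\bar\alpha\sqrt Q,\qquad\text{where } Q=\frac{n\eta L^2}{48}+\frac{2\nu}{3(1-\tau^2)} .
\]
The definition of $\varsigma$ gives
\[
\varsigma^2\ge\frac{12L^2\kappa^2\varphi^2}\eta+\frac{384\nu\kappa^2\varphi^2}{n\eta(1-\tau^2)}\ge576\kappa^2\varphi^2Q .
\]
Thus $\bar\beta<(1-c^2)/(48\sqrt2\,\kappa\varphi^2)<a^2/(67\kappa\mathsf D)$.

\emph{Rate.} The same bounds give $\bar\alpha<1/(\kappa L)$. The rate in~\cite{source} is the spectral radius of the nonnegative matrix $M$. It is at least $M_{11}=1-\bar\alpha n\mu\eta/2>1-\kappa^{-2}$.

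\emph{Steady-state error.} The bound in~\cite{source} is the first entry of the nonnegative solution of $v=Mv+\mathbf b$. The fourth equation gives $v_4\ge2b_4=8n\psi\sigma^2$. The first then gives
\[
v_1\ge\frac{m_3}{m_1}v_4=\frac{12v_4}{(n\eta\mu)^2}\ge\frac{96n^2(n-1)\sigma^2}{\mu^2}
\]
for every admissible stepsize.

\end{document}
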